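\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ra}{\rho_{\mathrm{adj}}}
\newcommand{\rg}{\rho_{\mathrm{grad}}}
\newcommand{\rs}{\rho_{\mathrm{state}}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{Goal-oriented error representation for neural ODEs:\\ a proof by the product rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
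\maketitle

\begin{abstract}
We give a short, self-contained proof of the dual-weighted residual error representation on which Hinterm\"uller, Hinze and Korolev base their layerwise adaptive training of neural ODEs. We add three residual expressions and apply the product rule to one scalar function of time. No Lagrangian and no differentiation in function spaces are involved. The resulting identity holds for any two state--control--adjoint triples with the correct boundary values. It therefore also yields the optimality system without a multiplier theorem, and it covers the iterates computed in practice. Two signs in the original formula have to be reversed, as we confirm by an explicit example. The layerwise error bound is unaffected.
\end{abstract}

\section{Introduction}

A residual network may be read as a time-stepping scheme for a differential equation whose coefficients are the weights and biases \cite{CRBD,HR}. From this point of view, training is the optimal control problem
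\begin{equation}\label{ocp}
\begin{aligned}
&\inf\ \J(x,\theta):=l(x(T))+\cR(\theta)\quad\text{over }(x,\theta),\\
&\text{subject to}\quad \dot x=F(x,\theta),\quad x(0)=\xin,
\end{aligned}
\end{equation}
for a state $x$ and a control $\theta$, and placing layers means choosing a time grid. Hinterm\"uller, Hinze and Korolev \cite{HHK} compare a stationary point $(x^\star,\theta^\star)$, with adjoint state $p^\star$, to its Petrov--Galerkin counterpart on $K$ layers. They refine the grid on the basis of the estimate
\begin{multline}\label{bound}
|\J(x^\star,\theta^\star)-\J(x_\tau^\star,\theta_\tau^\star)|\\
\le\frac12\sum_{k=1}^K\Big(|\ra^k[x^\star-x_\tau^\star]|+|\rg^k[\theta^\star-\theta_\tau^\star]|+|\rs^k[p^\star-p_\tau^\star]|\Big)+|R|.
\end{multline}
Each term in the sum pairs the residual of one optimality condition on one layer with an error, and $R$ is of third order. The estimate comes from an exact error representation \cite[Proposition 6]{HHK}, which is the main theoretical result of that paper. Our aim is to prove this representation as directly as possible.

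The proofs known to us all follow Becker and Rannacher \cite{BR}, who apply the trapezoidal rule to the derivative of a Lagrangian along the segment between two stationary points. This argument was applied to parabolic control problems in \cite{MV} and to the control of ODEs in \cite{KL}, which is the model for \cite{HHK}. In the abstract it is brief, but its hypotheses have to be supplied. Since the discrete state and adjoint have jumps, one needs a Lagrangian on a space containing both solutions, its derivatives on that space, stationarity of the exact solution under discontinuous variations, and a summation by parts that turns the partial derivatives into layerwise residuals. The recent work \cite{KSB} uses the same argument for neural ODEs and avoids the jumps by leaving the state and the adjoint undiscretized.

We work with the residuals themselves. For two triples $(x,\theta,p)$ and $(\bar x,\bar\theta,\bar p)$, we apply the product rule to the function
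\[
t\longmapsto\big(x(t)-\bar x(t),\ p(t)+\bar p(t)\big).
\]
Its boundary values give the difference of the losses up to third order, and its jumps are exactly the jump terms of the residuals. Of the steps listed above only the product rule remains. The error formula for the trapezoidal rule serves only to rewrite the remainder.

The ingredients are classical, and our contribution is the way they are combined. Differentiating the product of an adjoint and a state increment is the device behind Rozonoer's increment formula \cite{Roz}; see \cite{PS} for recent exact formulas of this kind. A different Hamiltonian error representation, based on the value function, is given in \cite{KLSST}. The form of the remainder is due to \cite{BR}. The extension of such representations to inexact solutions is known in an abstract setting; see \cite{RV} and \cite[Theorem 2.1]{ELW}.

One correction is necessary. In \cite[Proposition 6]{HHK} all three residuals carry the factor $+\frac12$. With the residuals as defined there, the adjoint and state residuals must carry $-\frac12$, and the formula as printed is false. We prove the corrected formula. The estimate \eqref{bound} and the algorithm of \cite{HHK} involve only absolute values and need no change.

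Sections \ref{sec:ocp} and \ref{sec:disc} introduce the continuous and the discrete problem. The error representation is proved in Section \ref{sec:dwr}, which together with the product rule \eqref{product} is the whole argument. Section \ref{sec:more} draws two further consequences, and Section \ref{sec:example} checks the signs on an example. Appendix \ref{app} translates our notation into that of \cite{HHK}.

\section{Optimal control of neural ODEs}\label{sec:ocp}

Let $I=(0,T)$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm. A batch of $m$ hidden states of width $d$ is a vector $x=(x^1,\dots,x^m)\in\R^{md}$. The parameter $\theta\in\R^n$, $n=d^2+d$, consists of a matrix $W\in\R^{d\times d}$ and a bias $b\in\R^d$. The vector field is
\[
F(x,\theta)=\big(\sigma(Wx^1+b),\dots,\sigma(Wx^m+b)\big),
\]
where $\sigma:\R\to\R$ acts on each component. We pose \eqref{ocp} on $\cW\times\cU$, with
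\[
\cW:=H^1(I;\R^{md}),\qquad \cU:=H^1(I;\R^n),\qquad \cR(\theta):=\tfrac\lambda2\langle\theta,\theta\rangle_{\cU},\quad\lambda>0.
\]
Throughout, we assume that
\begin{equation}\label{smooth}
\sigma'''\in L^\infty(\R),\qquad l\in W^{3,\infty}_{\mathrm{loc}}(\R^{md}).
\end{equation}
The first condition is the hypothesis of \cite[Proposition 6]{HHK}. The smoothness of $l$ is implicit there, as the remainder contains its third derivative.

For $z=(x,\theta,p)\in\R^{md}\times\R^n\times\R^{md}$ we define the Hamiltonian $H(z):=(p,F(x,\theta))$, so that
\[
\nabla_xH=D_1F(x,\theta)^*p,\qquad \nabla_\theta H=D_2F(x,\theta)^*p,\qquad \nabla_pH=F(x,\theta).
\]
By \eqref{smooth}, $l$ and $H$ are of class $C^2$ with locally Lipschitz Hessians. The optimality system for $z^\star=(x^\star,\theta^\star,p^\star)\in\cW\times\cU\times\cW$ is
\begin{equation}\label{exact}
\begin{gathered}
\dot x^\star=F(x^\star,\theta^\star),\quad x^\star(0)=\xin,\qquad
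-\dot p^\star=\nabla_xH(z^\star),\quad p^\star(T)=l'(x^\star(T)),\\
\lambda\langle\theta^\star,\varphi\rangle_{\cU}+\int_I(\varphi,\nabla_\theta H(z^\star))\,dt=0\qquad\forall\varphi\in\cU.
\end{gathered}
\end{equation}

\section{Petrov--Galerkin discretization}\label{sec:disc}

Fix a grid $0=t_0<\dots<t_K=T$ and put $I_k=(t_{k-1},t_k)$. Consider functions $[0,T]\to\R^{md}$ that are of class $H^1$ on each $I_k$. Let $\cX$ consist of those that are right-continuous on $[0,T)$, and $\cP$ of those that are left-continuous on $(0,T]$. Both spaces contain $\cW$. Jumps are denoted by $\jump{v}^k=v(t_k^+)-v(t_k^-)$, with the conventions $v(T^+):=v(T)$ and $v(0^-):=v(0)$. For $v\in\cX$ and $q\in\cP$ we abbreviate
\begin{align*}
\int(q,dv)&:=\sum_{k=1}^K\Big[\int_{I_k}(q,\dot v)\,dt+\big(q(t_k^-),\jump{v}^k\big)\Big],\\
\int(v,dq)&:=\sum_{k=1}^K\Big[\int_{I_k}(v,\dot q)\,dt+\big(v(t_{k-1}^+),\jump{q}^{k-1}\big)\Big].
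\end{align*}
As $t$ runs through $[t_{k-1},t_k]$, first $q$ jumps alone, then both functions vary absolutely continuously, and finally $v$ jumps alone. Adding up the corresponding increments of $(v,q)$ over all layers gives the product rule
\begin{equation}\label{product}
\int(q,dv)+\int(v,dq)=(v(T),q(T))-(v(0),q(0)).
\end{equation}

The residuals of a triple $z=(x,\theta,p)\in\cX\times\cU\times\cP$ are the linear forms
\begin{equation}\label{residuals}
\begin{aligned}
\rs(z)[q]&:=\int(q,dx)-\int_I(q,F(x,\theta))\,dt,&&q\in\cP,\\
\ra(z)[v]&:=-\int(v,dp)-\int_I(v,\nabla_xH(z))\,dt,&&v\in\cX,\\
\rg(z)[\varphi]&:=\lambda\langle\theta,\varphi\rangle_{\cU}+\int_I(\varphi,\nabla_\theta H(z))\,dt,\qquad&&\varphi\in\cU.
\end{aligned}
\end{equation}
These are the expressions used in \cite{HHK}. Each is a sum over the layers, and a superscript $k$ denotes the $k$-th summand. We call $z$ \emph{admissible} if
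\[
x(0)=\xin\qquad\text{and}\qquad p(T)=l'(x(T)).
\]
A solution of \eqref{exact} is admissible. It has no jumps and satisfies the differential equations almost everywhere, so its three residuals vanish identically.

Let $\cW_\tau\subset\cX$ and $\cV_\tau\subset\cP$ consist of the piecewise polynomials of degree at most $r\ge0$, and let $\cU_\tau\subset\cU$ consist of the continuous piecewise linear functions. The discrete optimality system asks for an admissible triple $z_\tau^\star=(x_\tau^\star,\theta_\tau^\star,p_\tau^\star)\in\cW_\tau\times\cU_\tau\times\cV_\tau$ with
\begin{equation}\label{discrete}
\ra(z_\tau^\star)=0\ \text{ on }\cW_\tau,\qquad
\rg(z_\tau^\star)=0\ \text{ on }\cU_\tau,\qquad
\rs(z_\tau^\star)=0\ \text{ on }\cV_\tau.
\end{equation}

\section{The dual-weighted residual error representation}\label{sec:dwr}

For a $C^1$ function $G$ on a Euclidean space, we set
\[
E_G(y,\bar y):=G(y)-G(\bar y)-\tfrac12\big(\nabla G(y)+\nabla G(\bar y),\,y-\bar y\big).
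\]
The remainder associated with two triples $z$ and $\bar z$ is
\begin{equation}\label{R}
R(z,\bar z):=E_l(x(T),\bar x(T))+\int_IE_H(z(t),\bar z(t))\,dt.
\end{equation}
We first compare two triples, neither of which has to solve an optimality system.

\begin{proposition}\label{prop:two}
Let $z=(x,\theta,p)$ and $\bar z=(\bar x,\bar\theta,\bar p)$ be admissible, and let $e=(e_x,e_\theta,e_p):=z-\bar z$. Then the following statements hold.
\begin{enumerate}
\item The objectives satisfy
\begin{equation}\label{two}
\begin{aligned}
\J(x,\theta)-\J(\bar x,\bar\theta)={}&\tfrac12\big(\rs(z)-\rs(\bar z)\big)[p+\bar p]-\tfrac12\big(\ra(z)+\ra(\bar z)\big)[e_x]\\
&+\tfrac12\big(\rg(z)+\rg(\bar z)\big)[e_\theta]+R(z,\bar z).
\end{aligned}
\end{equation}
\item With $g(s):=l(\bar x(T)+se_x(T))+\int_IH(\bar z+se)\,dt$, the remainder satisfies
\begin{equation}\label{cubic}
\begin{aligned}
R(z,\bar z)&=\frac12\int_0^1g'''(s)\,s(s-1)\,ds,\\
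|R(z,\bar z)|&\le\frac M{12}\Big(\|e_x(T)\|^3+\int_I\|e\|^3\,dt\Big).
\end{aligned}
\end{equation}
Here $M$ is a Lipschitz constant for the Hessians of $l$ and $H$ on balls containing the values of $x,\bar x$ and of $z,\bar z$, respectively.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $F,H$ for the values along $z$, and $\bar F,\bar H$ for those along $\bar z$. By the definitions \eqref{residuals},
\begin{align*}
\big(\rs(z)-\rs(\bar z)\big)[p+\bar p]&=\int(p+\bar p,\,de_x)-\int_I(p+\bar p,\,F-\bar F)\,dt,\\
-\big(\ra(z)+\ra(\bar z)\big)[e_x]&=\int(e_x,\,d(p+\bar p))+\int_I(e_x,\,\nabla_xH+\nabla_x\bar H)\,dt,\\
\big(\rg(z)+\rg(\bar z)\big)[e_\theta]&=2\cR(\theta)-2\cR(\bar\theta)+\int_I(e_\theta,\,\nabla_\theta H+\nabla_\theta\bar H)\,dt.
\end{align*}
We add these three lines. By the product rule \eqref{product} and admissibility, the two integrals containing differentials sum to
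\[
\big(e_x(T),\,l'(x(T))+l'(\bar x(T))\big)=2l(x(T))-2l(\bar x(T))-2E_l(x(T),\bar x(T)).
\]
The three integrands on the far right sum to $-2E_H(z,\bar z)$, because
\[
(p+\bar p,\,F-\bar F)=2(p,F)-2(\bar p,\bar F)-(e_p,\,F+\bar F)=2(H-\bar H)-(e_p,\,\nabla_pH+\nabla_p\bar H).
\]
The total is thus $2\J(x,\theta)-2\J(\bar x,\bar\theta)-2R(z,\bar z)$, which is \eqref{two}.

Both triples are bounded, so $g$ may be differentiated twice under the integral, and $g''$ is Lipschitz on $[0,1]$ with constant $M(\|e_x(T)\|^3+\int_I\|e\|^3\,dt)$. Definition \eqref{R} and two integrations by parts give
\[
R(z,\bar z)=g(1)-g(0)-\tfrac12\big(g'(0)+g'(1)\big)=\frac12\int_0^1g'''(s)\,s(s-1)\,ds.
\]
The bound follows from $\int_0^1s(1-s)\,ds=\frac16$.
\end{proof}

The error representation is the special case of two stationary triples.

\begin{proposition}[Error representation]\label{prop:main}
Let $z^\star$ solve \eqref{exact} and let $z_\tau^\star$ solve \eqref{discrete}. Denote by $\ra,\rg,\rs$ the residuals of $z_\tau^\star$. Then, for all $(\tilde x_\tau,\tilde\theta_\tau,\tilde p_\tau)\in\cW_\tau\times\cU_\tau\times\cV_\tau$,
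\begin{equation}\label{main}
\J(x^\star,\theta^\star)-\J(x_\tau^\star,\theta_\tau^\star)
=-\tfrac12\ra[x^\star-\tilde x_\tau]+\tfrac12\rg[\theta^\star-\tilde\theta_\tau]-\tfrac12\rs[p^\star-\tilde p_\tau]+R,
\end{equation}
where $R=R(z^\star,z_\tau^\star)$ is cubic in the error $e=z^\star-z_\tau^\star$ in the sense of \eqref{cubic}.
\end{proposition}

\begin{proof}
Take $z=z^\star$ and $\bar z=z_\tau^\star$ in \eqref{two}. The residuals of $z^\star$ vanish, which leaves \eqref{main} with the weights $x^\star-x_\tau^\star$, $\theta^\star-\theta_\tau^\star$ and $p^\star+p_\tau^\star$. These differ from the stated weights by elements of $\cW_\tau$, $\cU_\tau$ and $\cV_\tau$, on which the respective residuals vanish by \eqref{discrete}.
\end{proof}

Splitting the residuals into layers and using the triangle inequality gives \eqref{bound}, as well as its version with arbitrary $(\tilde x_\tau,\tilde\theta_\tau,\tilde p_\tau)$ in the weights.

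\begin{remark}
The identities \eqref{two} and \eqref{main}, with $R$ defined by \eqref{R}, hold for all $F$ and $l$ of class $C^1$. Third derivatives enter only in \eqref{cubic}. The discrete spaces may be any subspaces of $\cX$, $\cU$ and $\cP$.
\end{remark}

\begin{remark}
Since $\ra$ and $\rs$ contain nodal values of their arguments, we regard them as forms on $\cX$ and $\cP$. In \cite{HHK} they are described as functionals on $L^2(I;\R^{md})\times\R^{md}$, where they are not bounded in general.
\end{remark}

\section{Stationarity conditions and computed iterates}\label{sec:more}

In Proposition \ref{prop:main}, as in its original, the two stationary triples are given. That minimizers of \eqref{ocp} satisfy \eqref{exact} is shown in \cite{HHK} through a constraint qualification, the Lagrange multiplier theorem and a regularity result for the multiplier. Identity \eqref{two} replaces these three steps as well. The additional assumptions below are also made in \cite{HHK}.

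\begin{proposition}\label{prop:exist}
Suppose in addition that $\sigma$ is Lipschitz continuous and $l\ge0$. Then \eqref{ocp} has a minimizer, and for every minimizer $(x^\star,\theta^\star)$ there is a unique $p^\star\in\cW$ such that \eqref{exact} holds.
\end{proposition}

\begin{proof}
Every $\theta\in\cU$ is continuous, so $F(\cdot,\theta(t))$ is Lipschitz uniformly in $t$. The Picard--Lindel\"of theorem gives a unique solution $x_\theta$ of the state equation, and then a unique solution $p_\theta$ of the linear adjoint equation, with the boundary values in \eqref{exact}. We use Gr\"onwall's inequality first to bound these solutions and then to compare them. It shows that $\theta\mapsto z_\theta:=(x_\theta,\theta,p_\theta)$ is Lipschitz on bounded sets with respect to the supremum norm. Since $\cU$ embeds compactly into $C([0,T];\R^n)$, the functional $\widehat\J(\theta):=\J(x_\theta,\theta)$ is weakly sequentially lower semicontinuous on $\cU$. It is coercive because $l\ge0$, and hence it has a minimizer.

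Let $\theta$ be any minimizer and let $\varphi\in\cU$. The triples $z_{\theta+\varepsilon\varphi}$ and $z_\theta$ are admissible, their state and adjoint residuals vanish, and they differ uniformly by $O(\varepsilon)$. Proposition \ref{prop:two} gives
\begin{align*}
0\le\widehat\J(\theta+\varepsilon\varphi)-\widehat\J(\theta)
&=\tfrac\varepsilon2\big(\rg(z_{\theta+\varepsilon\varphi})+\rg(z_\theta)\big)[\varphi]+O(|\varepsilon|^3)\\
&=\varepsilon\,\rg(z_\theta)[\varphi]+O(\varepsilon^2).
\end{align*}
As $\varepsilon$ may have either sign, $\rg(z_\theta)[\varphi]=0$. This is the last equation in \eqref{exact}.
\end{proof}

\begin{remark}
The solver of \cite{HHK} does not satisfy \eqref{discrete} exactly, since it stops after finitely many iterations and uses midpoint quadrature. It takes $r=0$ and, with $h_k=t_k-t_{k-1}$, computes the nodal values
\[
x_\tau^0=\xin,\qquad x_\tau^k=x_\tau^{k-1}+h_kF(x_\tau^{k-1},\theta_\tau(t_{k-1/2})),\qquad p_\tau^K=l'(x_\tau^K).
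\]
Every iterate $z_\tau$ is therefore admissible. Applying \eqref{two} to $z^\star$ and $z_\tau$, we obtain \eqref{main} with $z_\tau$ in place of both $z_\tau^\star$ and $(\tilde x_\tau,\tilde\theta_\tau,\tilde p_\tau)$, and with one additional, computable term on the right:
\[
-\rs(z_\tau)[p_\tau]=\sum_{k=1}^K\Big(p_\tau^k,\ \int_{I_k}F(x_\tau^{k-1},\theta_\tau(t))\,dt-h_kF(x_\tau^{k-1},\theta_\tau(t_{k-1/2}))\Big).
\]
\end{remark}

\section{An explicit example}\label{sec:example}

The following example shows that the two minus signs in \eqref{main} are needed. Let $d=1$, $m=2$, $T=1$, $\lambda=2$, $\sigma(y)=y$ and $\xin=u:=(1,-1)$. Put $\alpha:=\exp(-1)$, and let $l\ge0$ be smooth with $l(x)=3-\alpha(u,x)$ near the segment from $u$ to $\exp(1)u$. The Hamiltonian is $H=W(p,x)+b(p^1+p^2)$, and \eqref{exact} is solved by
\[
x^\star(t)=\exp(t)\,u,\qquad (W^\star,b^\star)=(1,0),\qquad p^\star(t)=-\exp(-t)\,u.
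\]
For $K=1$ and $r=0$, a solution of \eqref{discrete} is given by $(W_\tau^\star,b_\tau^\star)=(\alpha,0)$ and
\begin{align*}
x_\tau^\star&=u\ \text{ on }[0,1),& x_\tau^\star(1)&=(1+\alpha)u,\\
p_\tau^\star&=-\alpha u\ \text{ on }(0,1],& p_\tau^\star(0)&=-\alpha(1+\alpha)u.
\end{align*}
We choose $(\tilde x_\tau,\tilde\theta_\tau,\tilde p_\tau)=z_\tau^\star$. Here $\rg=0$, $E_l=0$ and $E_H=-\frac12(1-\alpha)(e_p,e_x)$. Direct integration gives
\begin{gather*}
\J(x^\star,\theta^\star)-\J(x_\tau^\star,\theta_\tau^\star)=\alpha^2+2\alpha-1,\qquad R=4\alpha-1-3\alpha^2,\\
\ra[x^\star-x_\tau^\star]=\rs[p^\star-p_\tau^\star]=2\alpha-4\alpha^2>0.
\end{gather*}
Thus \eqref{main} holds, with both sides approximately equal to $-0.129$, and it fails if either minus sign is reversed. With three plus signs the right-hand side is approximately $0.260$.

\section{Conclusion and outlook}

The error representation for neural ODEs follows from the product rule for the state error and the sum of the two adjoints. The same identity gives the optimality system and accounts for quadrature and inexact optimization. As in \cite{HHK}, the weights in \eqref{main} contain the unknown exact solution. We have not addressed whether the indicators obtained by reconstructing these weights are reliable, which would be a natural next step.

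\appendix
\section{The Lagrangian form of the statement}\label{app}

In \cite{HHK} the hypotheses and the remainder are expressed through the Lagrangian $\mathcal L=\J-\mathcal F_{\mathrm{DG}}$, where
\[
\mathcal F_{\mathrm{DG}}(x,\theta;p)=\int(p,dx)-\int_IH(z)\,dt+(x(0)-\xin,\,p(0)).
\]
We verify that they agree with ours. Using \eqref{product} in the first line, the directional derivatives of $\mathcal L$ are
\begin{align*}
D_x\mathcal L(z)[v]&=-\ra(z)[v]+\big(l'(x(T))-p(T),\,v(T)\big),\\
D_\theta\mathcal L(z)[\varphi]&=\rg(z)[\varphi],\\
D_p\mathcal L(z)[q]&=-\rs(z)[q]-\big(x(0)-\xin,\,q(0)\big).
\end{align*}
The two leading minus signs are the ones missing from the formula in \cite{HHK}.

Suppose that these derivatives vanish at $z^\star\in\cW\times\cU\times\cW$ for all directions in that space. Testing with compactly supported $v$ and $q$ gives the differential equations in \eqref{exact}, and testing with constants then gives the boundary values. Suppose next that they vanish at $z_\tau^\star$ for all discrete directions. Testing with $v$ supported at $T$ and $q$ supported at $0$ shows that $z_\tau^\star$ is admissible, and \eqref{discrete} follows. Both converses are immediate.

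Finally, $\mathcal L(z_\tau^\star+se)-g(s)$ is a polynomial in $s$ of degree at most two. Hence $g'''(s)=(\J'''-\mathcal F_{\mathrm{DG}}''')(z_\tau^\star+se;e,e,e)$ for almost every $s$, and the integral in \eqref{cubic} is the remainder of \cite[Proposition 6]{HHK}.

\end{document}
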